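# Sufficiency and Optimal Combination of Random Projection *p*-Values for the Two-Sample Mean Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

When the dimension $p$ exceeds the sample size, two means can be compared by applying Hotelling's test to $B$ random projections and merging the $p$-values, for example by the Cauchy rule. This reduces each projection to one number and discards the projection matrices. We ask how much information is lost. Data sets that differ by a rotation and a change of scale cannot be distinguished from their projected $p$-values. We prove that, for almost every data set and every admissible projection dimension, the mean difference and the pooled covariance matrix are determined up to this ambiguity. Consequently, the limits of combination tests as $B\to\infty$ are exactly the rotation- and scale-invariant tests. Every valid, almost everywhere continuous invariant $p$-value is a limit of combined $p$-values that are valid for each $B$. For Gaussian data with bounded covariance spectrum and $p/n\to\infty$, we also find the sharp envelope of average power over all combination rules, for arbitrary $B$. The geometric mean of the projected statistics attains it, and full efficiency holds if and only if $Bn/p\to\infty$.

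## 1 Introduction

Comparing two mean vectors is a basic task in multivariate analysis, and in genomic studies it must often be done with far more variables than observations. Let $\mathcal D=\{\mathbf x_1,\ldots,\mathbf x_{n_1},\mathbf y_1,\ldots,\mathbf y_{n_2}\}$ consist of two independent samples in $\mathbb R^p$ with means $\boldsymbol\mu_1$ and $\boldsymbol\mu_2$. With $\boldsymbol\delta=\boldsymbol\mu_1-\boldsymbol\mu_2$, the problem is to test
$$H_0:\boldsymbol\delta=\mathbf 0\quad\text{versus}\quad H_1:\boldsymbol\delta\ne\mathbf 0 .$$
Put $n=n_1+n_2-2$ and $c_n=n_1n_2/(n_1+n_2)$. If $p>n$, the pooled covariance matrix $\mathbf S$ is singular and Hotelling's test is unavailable. Bai and Saranadasa (1996) replace $\mathbf S$ by the identity, and Chen et al. (2011) add a ridge penalty to it.

Lopes et al. (2011) instead project the data by a Gaussian $k\times p$ matrix. Independent matrices $\mathbf P_1,\ldots,\mathbf P_B$ give the statistics and $p$-values
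$$T_b^2=c_n(\bar{\mathbf x}-\bar{\mathbf y})^\top\mathbf P_b^\top(\mathbf P_b\mathbf S\mathbf P_b^\top)^{-1}\mathbf P_b(\bar{\mathbf x}-\bar{\mathbf y}),\qquad p_b=1-F_{k,m}\Big(\frac{mT_b^2}{nk}\Big),$$
where $m=n-k+1$ and $F_{k,m}$ is the $F$ distribution function. Srivastava et al. (2016) average the $p_b$. Srivastava (2026) shows that the null law of this average can depend on the covariance matrix, and recalibrates it by permutation. Ouyang et al. (2026) apply the Cauchy rule of Liu and Xie (2020),
$$T_{\rm CRPT}=\frac1B\sum_{b=1}^B\tan\{\pi(1/2-p_b)\}.$$
For fixed $B$ they prove a Cauchy tail approximation, and consistency when $p/n^{3/2}=o(\|\boldsymbol\delta\|^2)$. Zhao (2026) derives the local power of a robust version, also for fixed $B$. Ota (2026) studies the Cauchy rule with a growing number of inputs under an equicorrelated Gaussian copula.

Each of these works analyzes a particular rule. To our knowledge, it has not been asked which tests can be obtained from $p_1,p_2,\ldots$ by *any* rule. One might expect a substantial loss. A random projection acts asymptotically like a ridge penalty of one particular size (LeJeune et al., 2024), which suggests that the $p$-values see only one ridge statistic. We show that they determine the ridge statistics for all penalties. The closest identifiability problem that we know is the random tomography of Panaretos (2009), where the projection directions are also unobserved. There, each projection supplies a whole image, whereas here it supplies a single number.

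We make three contributions.

1. For almost every data set, the conditional law of one projected $p$-value determines $(\bar{\mathbf x}-\bar{\mathbf y},\mathbf S)$ up to rotation and scale. This holds at fixed $n$, $p$ and $k$, with no model for the data.

2. We identify the limits of combination tests as the invariant tests, and give an approximation that keeps the level for every $B$.

3. We find the largest asymptotic average power that any rule can reach with $B$ projections when $p/n\to\infty$, and a rule that reaches it. There is no restriction on the growth of $B$.

Sections 2–4 present these results in order, and Section 5 concludes. The proofs are in the Appendix.

## 2 The Information in the Projected *p*-Values

In this section the data are fixed and only the projections are random. We first describe what the $p$-values cannot see, and then show that they see everything else.

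### 2.1 The conditional distribution and its invariance

**Condition 1.** We have $p>n\ge2$ and $1\le k\le n$. The matrices $\mathbf P_1,\mathbf P_2,\ldots$ are independent of each other and of the data, and have independent standard normal entries.

Let $N=n+1$, $\mathbf d=\sqrt{c_n}(\bar{\mathbf x}-\bar{\mathbf y})$ and $\mathbf A=n\mathbf S=\mathbf W^\top\mathbf W$, where the $n$ rows of $\mathbf W$ are orthonormal within-sample contrasts of the observations. Let $\mathbf X$ be the $N\times p$ matrix obtained by placing $\mathbf d^\top$ above $\mathbf W$. We call $\mathcal D$ *nondegenerate* if $\mathbf X$ has rank $N$.

The $p$-value $p_b$ is a known strictly decreasing function of $\tau_b=T_b^2/n$. Given $\mathcal D$, the $\tau_b$ are independent with common distribution function
$$F_{\mathcal D}(t)=\mathbb P(\tau_b\le t\mid\mathcal D).$$

Call $\mathcal D$ and $\tilde{\mathcal D}$ *equivalent* if
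$$\tilde{\mathbf d}=c\,\mathbf O\mathbf d,\qquad\tilde{\mathbf A}=c^2\,\mathbf O\mathbf A\mathbf O^\top$$
for some $c>0$ and some orthogonal $\mathbf O$. A statistic is *invariant* if it is constant on equivalence classes. Examples are the standardized Bai–Saranadasa statistic and the ridge statistics with penalty proportional to $\operatorname{tr}\mathbf S$. Since $\mathbf P_b\mathbf O$ has the law of $\mathbf P_b$, equivalent data sets have the same $F_{\mathcal D}$.

### 2.2 Identification of the data

Let $\lambda_1\le\cdots\le\lambda_n$ be the positive eigenvalues of $\mathbf A$. Let $a_1,\ldots,a_n$ be the coordinates of $\mathbf d$ along corresponding orthonormal eigenvectors, and let $a_0>0$ be the distance from $\mathbf d$ to the range of $\mathbf A$. The ridge statistic with penalty $1/u$ is the rational function
$$h(u)=\mathbf d^\top(\mathbf A+u^{-1}\mathbf I)^{-1}\mathbf d=a_0^2u+\sum_{i=1}^n\frac{a_i^2u}{1+\lambda_iu}.\tag{2.1}$$
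Its *critical values* are its values at the complex zeros of $h'$.

**Condition 2 (Regular data).** The data set is nondegenerate, $h$ has $n$ distinct critical values in the upper half-plane, and
$$K_{\mathcal D}:=(2\pi)^{-k/2}\,\mathbb E\Big[\det(\mathbf V_*)^{1/2}\int_{\|\mathbf w\|\le1}e^{\mathbf w^\top\mathbf V_*\mathbf w/2}\,d\mathbf w\Big]\ne1 .$$
Here $\mathbf V_*=\sum_{i<n}(\lambda_i/\lambda_n)\mathbf z_i\mathbf z_i^\top$, and the $\mathbf z_i$ are independent $\mathcal N(\mathbf 0,\mathbf I_k)$ vectors.

**Theorem 2.1.** *Suppose Condition 1 holds and $\mathcal D$ satisfies Condition 2. Let $\tilde{\mathcal D}$ be any nondegenerate data set of the same size. Then $F_{\tilde{\mathcal D}}=F_{\mathcal D}$ if and only if $\tilde{\mathcal D}$ is equivalent to $\mathcal D$.*

**Lemma 2.1.** *Under Condition 1, Lebesgue almost every data set satisfies Condition 2.*

Thus the limiting histogram of the $p_b$ determines all $2n+1$ numbers $\lambda_i$ and $a_i^2$, up to one common factor. This is true for every projection dimension, from $k=1$ to $k=n$.

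The proof continues $F_{\mathcal D}$ into the complex plane. The continuation branches exactly at the critical values of $h$. We show that $h$ can be reconstructed from the way in which continuations around different branch points commute or fail to commute.

## 3 Combined Tests That Reproduce an Invariant Test

We now turn Theorem 2.1 into a statement about tests. Care is needed with the level, because the joint null law of the $p_b$ depends on the unknown covariance matrix.

### 3.1 The combined *p*-value

Let $q(\mathcal D)\in[0,1]$ be an invariant statistic. Let $\hat F_B$ be the empirical distribution function of $\tau_1,\ldots,\tau_B$, and put $r_B=\{\log(2B^2)/(2B)\}^{1/2}$. Using the device of Berger and Boos (1994), we maximize $q$ over a confidence set, which here is a set of possible data:
$$\hat q_B=\min\Big[1,\ B^{-2}+\sup\big\{q(\tilde{\mathcal D}):\ \|F_{\tilde{\mathcal D}}-\hat F_B\|_\infty<r_B\big\}\Big].$$
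The supremum is over nondegenerate $\tilde{\mathcal D}$, and equals $1$ if there is none. The statistic $\hat q_B$ is a symmetric function of $p_1,\ldots,p_B$ alone.

### 3.2 Theoretical properties

A statistic $q$ is a *valid* $p$-value under a given law if $\mathbb P(q\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$.

**Theorem 3.1.** *Suppose Condition 1 holds.*

*(i) If the data are almost surely nondegenerate and $q$ is valid, then $\hat q_B$ is valid for every $B\ge1$.*

*(ii) If $\mathcal D$ satisfies Condition 2 and $q$ is continuous at $\mathcal D$, then $\hat q_B\to q(\mathcal D)$ almost surely as $B\to\infty$.*

For example, let $T$ be $\|\mathbf d\|^2/\operatorname{tr}\mathbf A$ or an invariant ridge statistic. Its rotation $p$-value (Langsrud, 2005) is the probability that $T(\mathbf O\mathbf X)\ge T(\mathbf X)$ for a uniform $N\times N$ orthogonal matrix $\mathbf O$. This $p$-value is invariant, almost everywhere continuous, and valid under the Gaussian null for every common covariance matrix. Theorem 3.1 reproduces it from the $p_b$ with the same guarantee on the level.

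**Corollary 3.1.** *Suppose Condition 1 holds, and let $\psi(\mathcal D)\in[0,1]$ be a test. The following are equivalent.*

*(a) The test $\psi$ agrees almost everywhere with an invariant test.*

*(b) There are tests $\psi_B(p_1,\ldots,p_B)$ that converge almost surely to $\psi(\mathcal D)$ under every absolutely continuous law of the data.*

In particular, no combination rule reproduces a test based on the largest coordinate difference. Such information must be supplied separately, as in the power enhancement term of Ouyang et al. (2026).

## 4 Asymptotic Power Analysis

The preceding results let $B\to\infty$ with the data fixed. We now determine how much power a given number of projections can deliver. Throughout this section $n\to\infty$, $B=B_n\ge1$ is arbitrary, and $\Phi(z_\alpha)=\alpha\in(0,1)$.

### 4.1 The power envelope of all combination rules

**Condition 3.** The samples are drawn from $\mathcal N(\boldsymbol\mu_1,\boldsymbol\Sigma)$ and $\mathcal N(\boldsymbol\mu_2,\boldsymbol\Sigma)$. The eigenvalues of $\boldsymbol\Sigma$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$.

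**Condition 4.** We have $k/n\to\pi_d\in(0,1)$ and $p/n\to\infty$.

**Condition 5 (Alternative).** The vector $\boldsymbol\Sigma^{-1/2}\boldsymbol\delta$ is uniformly distributed on the sphere on which $c_n\boldsymbol\delta^\top\boldsymbol\Sigma^{-1}\boldsymbol\delta=p\epsilon$, where $\epsilon=\epsilon_n\ge0$.

Power is averaged over Condition 5. When $\boldsymbol\Sigma=\sigma^2\mathbf I$, the power of a combination rule is constant on this sphere, so the results hold for each fixed $\boldsymbol\delta$. Define
$$v_1^2=\frac{2\operatorname{tr}\boldsymbol\Sigma^2}{(\operatorname{tr}\boldsymbol\Sigma)^2},\qquad v_2^2=\frac{2N}{Bkm},\qquad v^2=v_1^2+v_2^2 .$$

**Theorem 4.1.** *Suppose Conditions 1 and 3–5 hold and $\epsilon/v\to\theta\in[0,\infty)$. Let $\psi_n(p_1,\ldots,p_B)$ be any tests, possibly depending on $\boldsymbol\Sigma$ and $\epsilon$, with $\limsup\mathbb E_{H_0}\psi_n\le\alpha$. Then*
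$$\limsup\mathbb E_{H_1}\psi_n\le\Phi(z_\alpha+\theta).$$
*If instead $\epsilon/v_1\to\theta$, the same bound holds for all invariant tests of asymptotic level $\alpha$.*

### 4.2 Asymptotic power of the geometric mean

Let $\ell_0=\mathbb E\log\chi_k^2-\mathbb E\log\chi_m^2$ and
$$T_{\rm GM}=\frac1v\Big(\frac1B\sum_{b=1}^B\log\tau_b-\ell_0\Big).$$

**Theorem 4.2.** *Suppose Conditions 1 and 3–5 hold and $\epsilon/v\to\theta\in[0,\infty)$. Then $T_{\rm GM}$ converges in distribution to $\mathcal N(0,1)$ under $H_0$ and to $\mathcal N(\theta,1)$ under $H_1$. Hence rejecting when $T_{\rm GM}>-z_\alpha$ attains the bound of Theorem 4.1.*

By Slutsky's theorem, the traces in $v_1$ may be replaced by ratio-consistent estimators, such as those of Bai and Saranadasa (1996). Since $c_n\mathbb E\|\boldsymbol\delta\|^2=\epsilon\operatorname{tr}\boldsymbol\Sigma$, the envelope is
$$\Phi\left(z_\alpha+\frac{c_n\mathbb E\|\boldsymbol\delta\|^2}{\sqrt{2\operatorname{tr}\boldsymbol\Sigma^2+2N(\operatorname{tr}\boldsymbol\Sigma)^2/(Bkm)}}\right).$$
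It equals the power of a single projection at $B=1$ and that of the Bai–Saranadasa test at $B=\infty$. For $n_1\asymp n_2$, the critical signal size is
$$\|\boldsymbol\delta\|^2\asymp\frac{\sqrt p}{n}+\frac{p}{n^{3/2}\sqrt B}.$$
So no rule improves the rate $p/n^{3/2}$ of Ouyang et al. (2026) when $B$ is fixed. A growing $B$ improves it by the factor $\sqrt B$, until $B$ reaches the order $p/n$.

The efficiency $v_1^2/v^2$ relative to the best invariant test tends to one if and only if $Bn/p\to\infty$. For every $B$ it is largest when $k\sim n/2$. As an illustration, take $\boldsymbol\Sigma=\mathbf I$, $p=1000$, $n_1=n_2=50$ and $k=49$. The formula gives efficiency $0.55$ at $B=50$ and $0.95$ at $B=768$.

**Remark 1.** For fixed $B\ge2$, $\alpha<1/2$ and $\theta>0$, the Cauchy rule falls strictly below the envelope. The proof of Theorem 4.2 shows that the scores $\Phi^{-1}(1-p_b)$ converge to independent $\mathcal N(\theta/\sqrt B,1)$ variables. The most powerful test in this limit is unique and rejects for a large sum. The Cauchy rule differs from it: for any $s>0$ and large $M$, it rejects near $(M+s,-M,0,\ldots,0)$.

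## 5 Conclusion

For almost every data set, reducing $(\bar{\mathbf x}-\bar{\mathbf y},\mathbf S)$ to an infinite sequence of projected $p$-values loses only orientation and scale. Any further loss comes from the choice of rule or from using finitely many projections. Theorems 4.1 and 4.2 measure the latter loss exactly when $p/n\to\infty$.

Some questions remain. We do not know whether Condition 2 can be removed. Theorem 3.1 gives no rate of convergence, and we do not claim that $\hat q_B$ can be computed efficiently. The envelope for finite $B$ is not determined here when $p/n$ stays bounded or the spectrum of $\boldsymbol\Sigma$ is unbounded.

---

# Appendix

Appendix A fixes notation and records the standard facts that we use. In Appendix B, each proof is followed by its technical lemmas.

## A Notations

**Random subspaces.** Let $\mathbf G=\mathbf X\mathbf X^\top$, and let $\mathbf e$ be the first coordinate vector of $\mathbb R^N$. Write $\mathcal M(\mathbf G)$ for the law of the span of $k$ independent $\mathcal N(\mathbf 0,\mathbf G)$ vectors. Given $\mathcal D$, the column space of $\mathbf X\mathbf P_b^\top$ has this law. By the Sherman–Morrison formula, the projection of $\mathbf e$ onto it has squared length $R=\tau_b/(1+\tau_b)$.

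With respect to the uniform law, $\mathcal M(\mathbf G)$ has density
$$\det(\mathbf G)^{-k/2}\det(\mathbf U^\top\mathbf G^{-1}\mathbf U)^{-N/2},\tag{A.1}$$
where $\mathbf U$ is an orthonormal basis of the subspace (Chikuse, 1990). Under the uniform law, $R\sim{\rm Beta}(k/2,m/2)$. Since (A.1) is bounded away from $0$ and $\infty$, the function $F_{\mathcal D}$ is continuous, and
$$\mathbb P(R\le s\mid\mathcal D)\asymp s^{k/2},\qquad\mathbb P(R\ge1-s\mid\mathcal D)\asymp s^{m/2}\qquad(s\downarrow0).\tag{A.2}$$

**The function $h$.** Let $\mathbb C_+$ be the open upper half-plane and $\Gamma_0$ the positive imaginary axis. By (2.1), $h$ maps the upper and lower half-planes into themselves. Its poles, including $\infty$, are simple, and $h'>0$ elsewhere on $\mathbb R$.

If $h$ has degree $r\le N$, it therefore has $r-1$ critical points in $\mathbb C_+$, counted with multiplicity. Let $\mathcal C\subset\mathbb C_+$ be the set of their images. Over $\mathbb C_+\setminus\mathcal C$, the map $h$ is a connected covering with $r$ sheets. If $|\mathcal C|=n$, then $r=N$, the $\lambda_i$ are distinct, all $a_i\neq0$, and the critical points are simple and have distinct images.

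Restrict $\mathbf A$, $\mathbf d$ and $\mathbf P_b$ to the $N$-dimensional row space of $\mathbf X$. Then $\mathbf P_b^\top$ becomes a standard normal $N\times k$ matrix $\mathbf Z$. For $t\ne0$ let $\mathbf M_t=\mathbf A-\mathbf d\mathbf d^\top/t$. The matrix determinant lemma gives
$$\det(\mathbf Z^\top\mathbf M_t\mathbf Z)=\det(\mathbf Z^\top\mathbf A\mathbf Z)\Big(1-\frac{\tau_b}t\Big),\qquad\det(\mathbf I+u\mathbf M_t)=\det(\mathbf I+u\mathbf A)\Big(1-\frac{h(u)}t\Big).\tag{A.3}$$
Let $\boldsymbol\omega(t)=(\omega_0,\ldots,\omega_n)$ list the roots in $u$ of the second determinant. The eigenvalues of $\mathbf M_t$ are the numbers $-1/\omega_i$. The roots consist of the $r$ solutions of $h(u)=t$ and of $N-r$ negative numbers that do not depend on $t$.

**Braids.** The braid group of a finite set $\Omega\subset\mathbb C_+$ is the fundamental group, based at $\Omega$, of the space of subsets of $\mathbb C_+$ with $|\Omega|$ points. Take a simple arc that joins two points of $\Omega$ and contains no others. The *half twist* along it exchanges its endpoints counterclockwise within a thin neighborhood of the arc. Two such arcs are *adjacent* if their intersection is one common endpoint. We use the following facts (Sergiescu, 1993; Farb and Margalit, 2012, Section 1.3 and Chapter 9).

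- **(F1)** The half twists along the edges of any embedded tree with vertex set $\Omega$ generate the braid group.
- **(F2)** Half twists along disjoint arcs commute. Half twists along adjacent arcs satisfy $\sigma\sigma'\sigma=\sigma'\sigma\sigma'$.
- **(F3)** All half twists are conjugate. All ordered pairs of half twists along adjacent arcs are simultaneously conjugate.

## B Technical details

### B.1 Proof of Theorem 2.1

#### B.1.1 Proof of the theorem

One direction was noted in Section 2.1. Suppose that $F_{\mathcal D}=F_{\tilde{\mathcal D}}=F$, and mark the objects belonging to $\tilde{\mathcal D}$ with a tilde.

Fix $t_0=1+\mathrm i\varepsilon$, with $\varepsilon>0$ so small that Lemma B.1 applies to both data sets. The equation $h(u)=1$ has one positive solution, and its other solutions are negative. We may therefore assume that one point of $\Omega=h^{-1}(t_0)$ lies to the right of $\Gamma_0$ and the others lie to the left. The same holds for $\tilde\Omega=\tilde h^{-1}(t_0)$.

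Let $\mathcal O$ be the set of germs at $t_0$ obtained by continuing $F$ along loops in $\mathbb C_+\setminus\mathcal C$. By Lemma B.2, $\mathcal O$ has more than one element.

*Step 1: the braid group acts on $\mathcal O$.* Write $\mathcal C=\{t_1,\ldots,t_n\}$. Join $t_0$ to the $t_j$ by simple arcs in $\mathbb C_+$ that meet only at $t_0$ and avoid $\tilde{\mathcal C}\setminus\mathcal C$. Let $\gamma_j$ be the loop that follows the $j$th arc, goes once counterclockwise around $t_j$ on a small circle, and returns. These loops generate the fundamental group of $\mathbb C_+\setminus\mathcal C$.

Exactly one critical point lies over $t_j$, and near it $h-t_j$ is the square of a local coordinate. In the preimage of the $j$th arc, the component containing this point is therefore an arc $E_j$ joining two points of $\Omega$. As $t$ runs along $\gamma_j$, the set $h^{-1}(t)$ traces the half twist along $E_j$.

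Different arcs $E_j$ meet only in $\Omega$. The graph that they form is connected, because the covering is connected. It has $n+1$ vertices and $n$ edges, so it is a tree. By (F1), every braid is traced by some loop. By Lemma B.1(ii), the braid group acts transitively on $\mathcal O$.

*Step 2: the action detects the tree.* Every $\gamma_j$ acts nontrivially on $\mathcal O$. Otherwise (F3) and (F1) would make the whole action trivial. We claim also that, for $i\neq j$,
$$E_i\text{ and }E_j\text{ are adjacent}\iff\gamma_i\text{ and }\gamma_j\text{ do not commute on }\mathcal O.\tag{B.1}$$
Disjoint edges give commuting actions by (F2). Suppose that two adjacent edges give commuting actions. The relation in (F2) then shows that these actions are equal. By (F3), the same is true of every adjacent pair. All edges of the tree thus act by one permutation of $\mathcal O$. This permutation generates the action, and by (F3) every half twist acts by it.

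Since $n\ge2$, two points of $\Omega$ can be joined to the left of $\Gamma_0$. The corresponding half twist fixes $F$ by Lemma B.1(iii). Hence the whole group fixes $F$, a contradiction. This proves (B.1).

*Step 3: the two coverings are isomorphic.* Every germ in $\mathcal O$ is reached by a loop that also avoids $\tilde{\mathcal C}$. By Lemma B.1(i) for $\tilde{\mathcal D}$, such a germ continues along every path in $\mathbb C_+\setminus\tilde{\mathcal C}$. If $t_j\notin\tilde{\mathcal C}$, then $\gamma_j$ is contractible in that domain, so it acts trivially by the monodromy theorem. This contradicts Step 2. Hence $\mathcal C\subset\tilde{\mathcal C}$, and since $|\tilde{\mathcal C}|\le n$, the two sets are equal.

Steps 1 and 2 used only $|\mathcal C|=n$ and $|\mathcal O|>1$. They now apply to $\tilde h$, with the same loops and the same action on $\mathcal O$. By (B.1), $\tilde E_i$ and $\tilde E_j$ are adjacent exactly when $E_i$ and $E_j$ are.

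In a tree with at least two edges, the maximal sets of pairwise adjacent edges correspond to the vertices that are not leaves. Adjacency therefore determines a tree with labeled edges, a special case of Whitney's theorem on line graphs. So some bijection $\Omega\to\tilde\Omega$ carries the endpoints of each $E_j$ to those of $\tilde E_j$.

The loop $\gamma_j$ permutes each fiber by transposing these endpoints. The two coverings thus have the same monodromy and are isomorphic. The isomorphism is a biholomorphic map between complements of finite subsets of $\mathbb C_+$. By the removable singularity theorem it extends to an automorphism $\phi$ of $\mathbb C_+$. Hence $\phi$ is a real Möbius map and
$$\tilde h\circ\phi=h .$$

*Step 4: $\phi$ is a dilation.* The arc $I=\phi^{-1}((0,\infty))$ is a component of $h^{-1}((0,\infty))$. Suppose that $I\ne(0,\infty)$. Since $h<0$ near $-\infty$ and just to the left of $0$, the closure of $I$ is a compact subset of $(-\infty,0)$.

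The map $\phi^{-1}$ sends the right quadrant to the half-disc over $I$. This half-disc lies to the left of $\Gamma_0$ and contains exactly one point of $\Omega$. One further point lies to the right of $\Gamma_0$, and the remaining $n-1\ge1$ points lie in the region between.

Join the points of $\Omega$ in a simple chain that starts with the point on the right and ends with the point in the half-disc. Choose the first edge to avoid the closed half-disc and all other edges to avoid $\Gamma_0$. The image of the first edge under $\phi$ avoids $\Gamma_0$, so its half twist fixes $F$ by Lemma B.1(iii) for $\tilde{\mathcal D}$. The other half twists fix $F$ by Lemma B.1(iii) for $\mathcal D$. By (F1), every braid fixes $F$, a contradiction.

Therefore $\phi$ preserves $(0,\infty)$, and $\phi(u)=cu$ for some $c>0$. Comparing poles and residues in $\tilde h(cu)=h(u)$ gives $\lambda_i=c\tilde\lambda_i$ and $a_i^2=c\tilde a_i^2$ for all $i$. The two data sets are equivalent. ∎

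#### B.1.2 Technical lemmas for Theorem 2.1

The first lemma uses the classical method of continuing an integral by deforming its contour.

**Lemma B.1.** *Let $\mathcal D$ be nondegenerate. Then $F_{\mathcal D}$ is real analytic on $(0,\infty)$. For small $\varepsilon>0$, its germ at $t_0=1+\mathrm i\varepsilon$ has the following properties.*

*(i) It continues analytically along every path in $\mathbb C_+\setminus\mathcal C$.*

*(ii) Its continuation along a loop depends only on the braid traced by $h^{-1}(t)$.*

*(iii) It is unchanged if that braid can be represented by a motion in which no point meets $\Gamma_0$.*

*Proof.* We first express a mean log-determinant as an integral. Let $\mathbf M$ be positive definite with eigenvalues $-1/\omega_0,\ldots,-1/\omega_n$, and put $\mathbf V=\mathbf Z^\top\mathbf M\mathbf Z$. For $s$ near $0$, the normalizing integral of the Wishart density gives
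$$\det(\mathbf V)^{-s}=C(s)\int_{\mathbf U\succ0}\det(\mathbf U)^{s+(k-1)/2}\det(\mathbf V)^k e^{-\operatorname{tr}(\mathbf U\mathbf V)/2}\,d\mathbf U,$$
where $C$ is analytic and does not depend on $\mathbf V$.

Take expectations. By orthogonal invariance, we may take $\mathbf M$ diagonal and $\mathbf U=\operatorname{diag}(u_1,\ldots,u_k)$, with Jacobian proportional to $\prod_{l<l'}(u_{l'}-u_l)$. The exponential factor changes the variance of the $(i,l)$ entry of $\mathbf M^{1/2}\mathbf Z$ to $(u_l-\omega_i)^{-1}$, and contributes the factor $(1-u_l/\omega_i)^{-1/2}$.

Let $\mathcal Q((\sigma_{il}))=\mathbb E\det(\mathbf Y^\top\mathbf Y)^k$, where $\mathbf Y$ has independent centered normal entries with variances $\sigma_{il}$. This is a polynomial, symmetric in the rows and homogeneous of degree $k$ in each column. Define
$$J(\mathbf u;\boldsymbol\omega)=\mathcal Q\big(((u_l-\omega_i)^{-1})_{i,l}\big)\prod_{l<l'}(u_{l'}-u_l)\prod_lu_l^{(k-1)/2}\prod_{i,l}(1-u_l/\omega_i)^{-1/2}.$$
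Then $\mathbb E\det(\mathbf V)^{-s}$ is a constant multiple of $C(s)\int_{0<u_1<\cdots<u_k}J\prod_lu_l^s\,d\mathbf u$.

The function $J$ is a finite sum of products $f_1(u_1)\cdots f_k(u_k)$. Each factor is bounded near $0$. At infinity its exponent is at most
$$-k+(k-1)+\tfrac{k-1}2-\tfrac N2=-\tfrac{m+3}2\le-2 .$$
These bounds are locally uniform in $\boldsymbol\omega$. We may thus differentiate at $s=0$, and obtain constants $\beta_0,\beta_1$ such that
$$\mathbb E\log\det(\mathbf Z^\top\mathbf M\mathbf Z)=\int_{0<u_1<\cdots<u_k}\Big(\beta_0+\beta_1\sum_l\log u_l\Big)J(\mathbf u;\boldsymbol\omega)\,d\mathbf u .\tag{B.2}$$

Now let the $\omega_i$ be nonzero complex numbers. Let $\Gamma$ be a path from $0$ to $\infty$ in $\mathbb C_+$ that avoids them and agrees with $\Gamma_0$ near both ends. Define $\Lambda(\boldsymbol\omega;\Gamma)$ by the right side of (B.2), with $u_1,\ldots,u_k$ ordered along $\Gamma$. Each $(1-u/\omega_i)^{-1/2}$ is continued along $\Gamma$ from the value $1$ at $u=0$.

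This is a finite sum of absolutely convergent iterated integrals of holomorphic functions of one variable. Taking primitives successively shows that it is unchanged when $\Gamma$ is deformed without crossing any $\omega_i$. It is holomorphic and symmetric in $\boldsymbol\omega$. When all $\omega_i<0$, the bounds above allow the ray $(0,\infty)$ to be rotated to $\Gamma_0$, so (B.2) equals $\Lambda(\boldsymbol\omega;\Gamma_0)$.

We next relate $\Lambda$ to $F_{\mathcal D}$. Put
$$L(t)=\mathbb E\{\log(1-\tau_b/t)\mid\mathcal D\},\qquad\hat L(t)=\Lambda(\boldsymbol\omega(t);\Gamma_0)-\mathbb E\log\det(\mathbf Z^\top\mathbf A\mathbf Z).$$
The last expectation is finite because $k\le n$. By (A.2), $L$ is holomorphic on $\mathbb C\setminus[0,\infty)$.

If $\operatorname{Im}t\le0$ and $t\ne0$, no $\omega_i(t)$ lies in $\mathbb C_+$. A symmetric holomorphic function of the roots of a polynomial is holomorphic in its coefficients. Hence $\hat L$ is holomorphic near every such $t$. By (A.3) and (B.2), $\hat L=L$ on $(-\infty,0)$, and therefore on the lower half-plane.

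Letting $t$ approach the positive axis from below, bounded convergence gives $\operatorname{Im}\hat L(t)=-\pi\{1-F_{\mathcal D}(t)\}$ for $t>0$. So $F_{\mathcal D}$ is real analytic. For $t\in\mathbb C_+$ near the positive axis we have $\overline{\hat L(\bar t)}=L(t)$, and hence
$$F_{\mathcal D}(t)=1+\frac{\hat L(t)-L(t)}{2\pi\mathrm i}.$$

As $L$ is holomorphic on all of $\mathbb C_+$, it suffices to prove (i)–(iii) for $\Lambda(\boldsymbol\omega(t);\Gamma_0)$. Keep the $N-r$ negative roots fixed. Any motion of the other $r$ points through distinct positions in $\mathbb C_+$ extends to a compactly supported isotopy of $\mathbb C_+$. Carrying the contour along with this isotopy continues $\Lambda$ analytically, which proves (i). The monodromy theorem on the space of configurations gives (ii). In case (iii), the contour need not move. ∎

**Lemma B.2.** *Under Condition 2, some loop in $\mathbb C_+\setminus\mathcal C$ changes the germ of $F_{\mathcal D}$.*

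*Proof.* The poles $-1/\lambda_1<\cdots<-1/\lambda_n$ cut $\mathbb R$ into $N$ intervals, and $h$ increases from $-\infty$ to $\infty$ on each. For real $t$, each interval contains one solution of $h(u)=t$, which is real analytic in $t$. Let $\omega_0(t)$ be the solution in $(-1/\lambda_n,\infty)$. Then $\omega_0(t)/t$ is positive and analytic on $\mathbb R$, and $\omega_i(t)<\min\{0,\omega_0(t)\}$ for $i\ge1$.

On the set where $\omega_i<\min(0,\omega_0)$ for all $i\ge1$, define
$$\Theta_k(\boldsymbol\omega)=(2\pi)^{-k/2}\,\mathbb E\Big[\det(\mathbf V)^{1/2}\int_{\|\mathbf w\|\le1}e^{-\omega_0\mathbf w^\top\mathbf V\mathbf w/2}\,d\mathbf w\Big],\qquad\mathbf V=\sum_{i=1}^n\frac{\mathbf z_i\mathbf z_i^\top}{|\omega_i|}.$$
This function is real analytic. Indeed, in the variables $\mathbf g_i=\mathbf z_i/|\omega_i|^{1/2}$, the parameter enters only through $\prod_{i\ge1}|\omega_i|^{k/2}$ and the exponent $\frac12\sum_i\{\omega_i\|\mathbf g_i\|^2-\omega_0(\mathbf w^\top\mathbf g_i)^2\}$. In a complex neighborhood, the real part of this exponent is at most $-c\sum_i\|\mathbf g_i\|^2$ for some $c>0$.

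Let $t>0$. By (A.3), $\tau_b<t$ exactly when $\mathbf Z^\top\mathbf M_t\mathbf Z$ is positive definite. In an eigenbasis of $\mathbf M_t$, this says that $\mathbf z_0^\top\mathbf V^{-1}\mathbf z_0<\omega_0$, where the $\mathbf z_i^\top$ are the rows of $\mathbf Z$. Integrating over $\mathbf z_0$ gives
$$F_{\mathcal D}(t)=\omega_0^{k/2}\Theta_k(\boldsymbol\omega(t))=t^{k/2}g(t),\tag{B.3}$$
where $g(t)=\{\omega_0(t)/t\}^{k/2}\Theta_k(\boldsymbol\omega(t))$ is real analytic on all of $\mathbb R$.

Let $\mathcal V$ be the column space of $\mathbf Z$. Almost surely $\mathbb R^N=\mathcal V\oplus\mathbf M_t^{-1}\mathcal V^\perp$, and the summands are orthogonal for the form $\mathbf M_t$. This form has one negative eigenvalue. So $\mathbf M_t$ fails to be positive definite on $\mathcal V$ exactly when $\mathbf M_t^{-1}$ is positive definite on the uniform $m$-dimensional subspace $\mathcal V^\perp$. The preceding calculation yields, for large $t$,
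$$1-F_{\mathcal D}(t)=\omega_0^{-m/2}\Theta_m(1/\omega_0,\ldots,1/\omega_n)=t^{-m/2}g_*(1/t).\tag{B.4}$$
Here $g_*$ is analytic at $0$. This holds because the poles of $h$ are simple, so $(1/\omega_0,\ldots,1/\omega_n)$ is analytic in $1/t$ with limit $(0,-\lambda_1,\ldots,-\lambda_n)$, and $t/\omega_0\to a_0^2$.

Suppose that no loop changes the germ. Then $F_{\mathcal D}$ extends to a single-valued holomorphic function on $\mathbb C_+\setminus\mathcal C$. This function equals $t^{k/2}g(t)$ near the real axis, by (B.3), and equals $1-t^{-m/2}g_*(1/t)$ for large $|t|$, by (B.4). Comparing the two expressions gives $|t|^{k/2}g(t)\to1$ as $t\to-\infty$.

On the other hand, as $t\to-\infty$ each root tends to the left end of its interval. The ratios $\omega_0/\omega_i$ tend to $0,\lambda_1/\lambda_n,\ldots,\lambda_{n-1}/\lambda_n$, all of which are less than one. By dominated convergence,
$$|t|^{k/2}g(t)=|\omega_0|^{k/2}\Theta_k(\boldsymbol\omega(t))\to K_{\mathcal D}.$$
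Thus $K_{\mathcal D}=1$, contrary to Condition 2. ∎

### B.2 Proof of Lemma 2.1

Standard normal data are almost surely nondegenerate, and for such data $(\lambda_1,\ldots,\lambda_n,a_0^2,\ldots,a_n^2)$ has a density. It suffices to show that Condition 2 excludes a null set of these parameters.

Let $u_1,\ldots,u_{2n}$ be the roots of the polynomial $h'(u)\prod_i(1+\lambda_iu)^2$. The product $\prod_{j\ne l}\{h(u_j)-h(u_l)\}$ is symmetric in the roots, so it is a rational function of the parameters.

To see that it is not identically zero, take distinct $\lambda_i$, $a_0=1$, and $a_i=\varepsilon\downarrow0$ for $i\ge1$. Then $h'(u)=1+\varepsilon^2\sum_i(1+\lambda_iu)^{-2}$. A conjugate pair of roots tends to each $-1/\lambda_i$, with $|1+\lambda_iu|\sim\varepsilon$. The two corresponding critical values lie in opposite half-planes and tend to $-1/\lambda_i$. All $2n$ critical values are therefore distinct for small $\varepsilon$. Hence $|\mathcal C|=n$ almost everywhere.

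Finally, $K_{\mathcal D}=0$ if $k=n$. If $k<n$, then $K_{\mathcal D}$ is strictly decreasing in $\lambda_n$, so it equals $1$ only on a null set. ∎

### B.3 Proof of Theorem 3.1

#### B.3.1 Proof of the theorem

Let $\mathcal E_B=\{\|\hat F_B-F_{\mathcal D}\|_\infty<r_B\}$. The inequality of Massart (1990) gives $\mathbb P(\mathcal E_B^c\mid\mathcal D)\le2e^{-2Br_B^2}=B^{-2}$. On $\mathcal E_B$ we have $\hat q_B\ge\min\{1,q(\mathcal D)+B^{-2}\}$. For $B^{-2}\le\alpha<1$, it follows that
$$\mathbb P(\hat q_B\le\alpha)\le\mathbb P(q\le\alpha-B^{-2})+B^{-2}\le\alpha.$$
For $\alpha<B^{-2}$ the probability is zero. This proves (i).

By the Borel–Cantelli lemma, $\mathcal E_B$ almost surely holds for all large $B$. The confidence set then contains $\mathcal D$, and each of its members satisfies $\|F_{\tilde{\mathcal D}}-F_{\mathcal D}\|_\infty<2r_B$. It remains to show that $F_{\mathcal D_j}\to F_{\mathcal D}$ implies $q(\mathcal D_j)\to q(\mathcal D)$.

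By Lemma B.3, every subsequence has a further subsequence along which the rescaled Gram matrices $\mathbf G_j$ converge to some $\tilde{\mathbf G}\succ0$. The data set $\mathcal D_j$ is equivalent to one with matrix $\mathbf X=(\mathbf G_j^{1/2},\mathbf 0)$. These converge to a nondegenerate data set $\tilde{\mathcal D}$, and $F_{\tilde{\mathcal D}}=F_{\mathcal D}$ by (A.1). By Theorem 2.1, $\tilde{\mathcal D}$ is equivalent to $\mathcal D$. By invariance, $q$ is continuous at $\tilde{\mathcal D}$, so $q(\mathcal D_j)\to q(\tilde{\mathcal D})=q(\mathcal D)$. This proves (ii). ∎

#### B.3.2 Technical lemma for Theorem 3.1

**Lemma B.3.** *If $\mathcal D_j$ and $\mathcal D$ are nondegenerate and $F_{\mathcal D_j}\to F_{\mathcal D}$ pointwise, then the condition numbers of the $\mathbf G_j$ are bounded.*

*Proof.* Rescale $\mathbf G_j$ so that its $k$th largest eigenvalue is $1$. From any subsequence, extract one along which the eigenvectors converge and the eigenvalues converge in $[0,\infty]$. Let $\mathcal S_\infty$ and $\mathcal S_1$ be the spans of the limiting eigenvectors whose eigenvalues have infinite and finite positive limits, respectively. With $s=\dim\mathcal S_\infty$ and $N'=\dim\mathcal S_1$, we have $1\le k':=k-s\le N'$.

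In the eigenbasis, a draw from $\mathcal M(\mathbf G_j)$ is the column space of $\mathbf G_j^{1/2}\mathbf Z$. Rotate the columns of $\mathbf Z$, by a matrix depending only on its first $s$ rows, so that these rows vanish in the last $k'$ columns. The other rows remain standard normal.

The span of the first $s$ columns of $\mathbf G_j^{1/2}\mathbf Z$ then tends to $\mathcal S_\infty$. The last $k'$ columns tend to independent nondegenerate normal vectors in $\mathcal S_1$. Hence $R$ converges in law to
$$\|\mathbf e_\infty\|^2+\|\mathbf e_1\|^2R'.$$
Here $\mathbf e_\infty$ and $\mathbf e_1$ are the components of $\mathbf e$ in the two spaces, and $R'$ is the analogue of $R$ for the dimensions $(k',N')$.

This limit must satisfy (A.2). Its support contains $0$ and $1$, so $\mathbf e\in\mathcal S_1$ and $k'<N'$. Applying (A.2) to $R'$ and comparing exponents gives $k'=k$ and $N'-k'=m$. Thus $N'=N$, and all eigenvalues have finite positive limits. ∎

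### B.4 Proof of Corollary 3.1

Take standard normal data as a reference law. The statistics $\lambda_i/\operatorname{tr}\mathbf G$ and $a_i^2/\operatorname{tr}\mathbf G$, set to zero when the $\lambda_i$ are not distinct, are invariant and continuous at regular data sets. By Theorem 3.1(ii) and Lemma 2.1, they are almost surely functions of $(p_1,p_2,\ldots)$. They determine the equivalence class, so every invariant test $\psi$ is almost surely such a function too.

As in Doob (1949), martingale convergence gives $\psi_B:=\mathbb E(\psi\mid p_1,\ldots,p_B)\to\psi$ almost surely under the reference law. The exceptional event remains null under every absolutely continuous law of the data. This proves that (a) implies (b).

Conversely, under (b), the invariant tests $\mathbb E(\psi_B\mid\mathcal D)$ converge to $\psi$ almost everywhere by bounded convergence. Their upper limit is an invariant version of $\psi$. ∎

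### B.5 Proof of Theorem 4.1

#### B.5.1 Proof of the theorem

Since $v\to0$, we have $\epsilon\to0$. By Lemma B.4(ii), we may replace $H_1$ by the alternative $\mathbf d\sim\mathcal N(\mathbf 0,e^\Delta\boldsymbol\Sigma)$, where $\Delta=\log(1+\epsilon)$. We split this change of scale between the data and the projections, in the spirit of Zamir (1998). Put
$$\Delta_1=\Delta v_1^2/v^2=O(v_1),\qquad\Delta_2=\Delta v_2^2/v^2=O(v_2),\qquad\mathbf D=\operatorname{diag}(e^{\Delta_2/2},1,\ldots,1).$$

Consider a larger experiment in two stages.

1. Observe $\mathbf G$, formed with $\mathbf d\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ under the null and with $\mathbf d\sim\mathcal N(\mathbf 0,e^{\Delta_1}\boldsymbol\Sigma)$ under the alternative.
2. Observe $B$ independent subspaces, drawn from $\mathcal M(\mathbf G)$ under the null and from $\mathcal M(\mathbf D\mathbf G\mathbf D)$ under the alternative.

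The $p$-values computed from these subspaces have the required law under both hypotheses. We show that this experiment can be simulated from three normal observations, by one randomization that works under both hypotheses with error $o(1)$ in total variation.

*The first stage.* The matrix $\mathbf G$ is a function of $(\mathbf W,\mathbf W\mathbf d,\|\mathbf d\|^2)$. The two laws of $(\mathbf W,\mathbf W\mathbf d)$ have Kullback–Leibler divergence $O(n\Delta_1^2)=O(n/p)\to0$.

Let $\boldsymbol\Pi$ be the projector onto the column space of $\boldsymbol\Sigma^{1/2}\mathbf W^\top$, and put
$$\mathbf b=\boldsymbol\Sigma^{1/2}\boldsymbol\Pi\boldsymbol\Sigma^{-1/2}\mathbf d,\qquad\boldsymbol\Psi=\boldsymbol\Sigma^{1/2}(\mathbf I-\boldsymbol\Pi)\boldsymbol\Sigma^{1/2}.$$
Given $(\mathbf W,\mathbf W\mathbf d)$, the vector $\mathbf d$ is $\mathcal N(\mathbf b,\boldsymbol\Psi)$ under the null and $\mathcal N(\mathbf b,e^{\Delta_1}\boldsymbol\Psi)$ under the alternative. We have $\|\mathbf b\|^2=O_p(n)$. The matrix $\boldsymbol\Psi$ has $p-n$ nonzero eigenvalues, all in $[c_1,c_2]$, and $\operatorname{tr}\boldsymbol\Psi^j=\operatorname{tr}\boldsymbol\Sigma^j+O(n)$ for $j=1,2$.

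By Lemma B.4(i), the conditional law of
$$\frac{\|\mathbf d\|^2-\|\mathbf b\|^2-\operatorname{tr}\boldsymbol\Psi}{(2\operatorname{tr}\boldsymbol\Psi^2)^{1/2}}$$
is within $o_p(1)$ in total variation of $\mathcal N(0,1)$ or $\mathcal N(\Delta_1/v_1,1)$, respectively. One normal observation therefore simulates this stage.

*The second stage.* Put $s=e^{\Delta_2/2}-1$ and
$$\nu=(\mathbf e^\top\mathbf G\mathbf e)(\mathbf e^\top\mathbf G^{-1}\mathbf e)=\|\mathbf d\|^2/a_0^2\ge1.$$
The projection of $\mathbf d$ onto the row space of $\mathbf W$ has squared length $O_p(n)$, so $\nu\to1$ in probability.

Multiply the subspaces by $\mathbf G^{-1/2}$. Their law becomes $\mathcal M(\mathbf I)$ under the null and $\mathcal M(\mathbf E\mathbf E^\top)$ under the alternative, where $\mathbf E=\mathbf I+s\,\mathbf G^{-1/2}\mathbf e\mathbf e^\top\mathbf G^{1/2}$. The matrix $\mathbf E\mathbf E^\top$ has $N-2$ unit eigenvalues. Its other two eigenvalues have product $e^{\Delta_2}$ and sum $1+e^{\Delta_2}+s^2(\nu-1)$. They can thus be written as $e^{\Delta_2+\eta}$ and $e^{-\eta}$, where $\eta\ge0$ and
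$$(e^\eta-1)(e^{\Delta_2}-e^{-\eta})=s^2(\nu-1).$$
The left side is at least $2s\eta$, so $\eta\le s(\nu-1)/2=o_p(v_2)$.

Rotate to the eigenbasis of $\mathbf E\mathbf E^\top$. Replacing $\eta$ by zero changes the law of the $Bk$ underlying normal vectors by a divergence of order $Bk\eta^2$. This is $o_p(1)$, because $Bkv_2^2=O(1)$.

We are left with testing $\mathcal M(\mathbf I)$ against $\mathcal M(\mathbf D^2)$, a problem that does not involve $\mathbf G$. By (A.1), the $B$ values of $R/(1-R)$ are sufficient for it. Each is distributed as a ratio of independent variables
$$\frac{e^{\Delta_2m/N}\chi_k^2}{e^{-\Delta_2k/N}\chi_m^2},$$
with $\Delta_2$ replaced by $0$ under the null.

Reveal the numerators and denominators. Their two sums are sufficient, and are scaled $\chi^2_{Bk}$ and $\chi^2_{Bm}$ variables. By Lemma B.4(i), they can be simulated from two independent normal observations with unit variance. Their means are zero under the null. Under the alternative the means are $\Delta_2(m/N)\sqrt{Bk/2}$ and $-\Delta_2(k/N)\sqrt{Bm/2}$, whose squares add up to $\Delta_2^2/v_2^2$.

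*The bound.* The three normal observations have a mean vector of squared length
$$\Delta_1^2/v_1^2+\Delta_2^2/v_2^2=\Delta^2/v^2\to\theta^2.$$
The Neyman–Pearson lemma gives the first assertion. An invariant test is a function of $\mathbf G$, so the second assertion follows from the first stage alone, with $\Delta_1=\Delta$. ∎

#### B.5.2 Technical lemma for Theorem 4.1

**Lemma B.4.** *(i) Let $\mathbf g\sim\mathcal N(\mathbf b,\boldsymbol\Psi)$. Suppose that $\boldsymbol\Psi$ has $r\to\infty$ nonzero eigenvalues, all in a fixed compact subset of $(0,\infty)$, and that $\|\mathbf b\|^2=o(r)$. Then the total variation distance between the law of $\|\mathbf g\|^2$ and $\mathcal N(\|\mathbf b\|^2+\operatorname{tr}\boldsymbol\Psi,2\operatorname{tr}\boldsymbol\Psi^2)$ tends to zero.*

*(ii) Under Conditions 3–5 with $\epsilon\to0$, the vector $\mathbf d$ is independent of $\mathbf W$, and its law is within $o(1)$ in total variation of $\mathcal N(\mathbf 0,(1+\epsilon)\boldsymbol\Sigma)$.*

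*Proof.* The term of $\|\mathbf g\|^2$ that is linear in $\mathbf g-\mathbf b$ has variance $o(r)$. The standardized variable is therefore asymptotically normal by Lyapunov's theorem. For some $c>0$ and all $r\ge4$, its characteristic function is bounded in modulus by $(1+ct^2/r)^{-r/4}\le(1+ct^2/4)^{-1}$. Fourier inversion and Scheffé's lemma give (i).

In (ii), independence follows from normality. Under both laws $\boldsymbol\Sigma^{-1/2}\mathbf d$ is spherically symmetric. By (i), its squared length is close in total variation to $\mathcal N(p(1+\epsilon),2p)$ in both cases. ∎

### B.6 Proof of Theorem 4.2

#### B.6.1 Proof of the theorem

Multiplying $\mathbf d$ by $(1+\epsilon)^{1/2}$ adds $\log(1+\epsilon)/v\to\theta$ to $T_{\rm GM}$. By Lemma B.4(ii), it suffices to treat $H_0$.

Write $\mathbf X=\mathbf X_0\boldsymbol\Sigma^{1/2}$, where $\mathbf X_0$ has standard normal rows $\mathbf g_0^\top,\ldots,\mathbf g_n^\top$. Put $\mathbf Q_b=\boldsymbol\Sigma^{1/2}\mathbf P_b^\top(\mathbf P_b\boldsymbol\Sigma\mathbf P_b^\top)^{-1/2}$. For an $N\times k$ matrix $\mathbf Y$ with first row $\mathbf w^\top$ and remaining rows $\mathbf Y_1$, let $\tau(\mathbf Y)=\mathbf w^\top(\mathbf Y_1^\top\mathbf Y_1)^{-1}\mathbf w$. Then $\tau_b=\tau(\mathbf X_0\mathbf Q_b)$, and $\mathbf X_0\mathbf Q_b$ is standard normal.

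The variable $\tau_b$ is distributed as a ratio of independent $\chi_k^2$ and $\chi_m^2$ variables. The variance of $\log\chi_k^2$ is asymptotic to $2/k$, and its $j$th cumulant is $O(k^{1-j})$ for $j\ge2$. Hence
$$\xi_b=\frac{\log\tau_b-\ell_0}{\sqrt B\,v_2}$$
converges to $\mathcal N(0,1)$ together with all its moments.

*The conditional mean.* The function $\log\tau(\mathbf Y)$ is even. It is unchanged by rotations of the columns of $\mathbf Y$, by rotations of the rows of $\mathbf Y_1$, and by a change of sign of $\mathbf w$. Its Hermite component of degree two is therefore a combination of $\|\mathbf w\|^2-k$ and $\|\mathbf Y_1\|_F^2-nk$.

Multiplying the variance of $\mathbf w$ by $e^s$ adds $s$ to $\mathbb E\log\tau$, and doing the same to $\mathbf Y_1$ subtracts $s$. Differentiation at $s=0$ identifies the component as
$$\frac{\|\mathbf w\|^2-k}k-\frac{\|\mathbf Y_1\|_F^2-nk}{nk}.$$
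The remaining nonconstant terms have degree at least four and total variance $O(1/n)$. With $\bar{\boldsymbol\Pi}=\mathbb E\,\mathbf Q_b\mathbf Q_b^\top$, Lemma B.5(ii) gives
$$\mathbb E(\log\tau_b\mid\mathcal D)-\ell_0=\frac{\mathbf g_0^\top\bar{\boldsymbol\Pi}\mathbf g_0-k}k-\frac1n\sum_{i=1}^n\frac{\mathbf g_i^\top\bar{\boldsymbol\Pi}\mathbf g_i-k}k+O_p\Big(\frac{\sqrt n}p\Big).$$
By Lemma B.5(i) and Lyapunov's theorem, the first term divided by $v_1$ converges to $\mathcal N(0,1)$. The other two terms are $o_p(v_1)$, since $v_1\asymp p^{-1/2}$.

*The fluctuation about the conditional mean.* Apply Lemma B.5(ii) with $j=2$ to the centered versions of $e^{\mathrm it\xi_b}$, $\xi_b$, $\xi_b^2$ and $\xi_b^4$, all of which are even functions of $\mathbf Y$. Their conditional means given $\mathcal D$ converge in probability to the corresponding standard normal values.

It follows that the conditional law of $B^{-1/2}\sum_b\{\xi_b-\mathbb E(\xi_b\mid\mathcal D)\}$ converges weakly, in probability, to $\mathcal N(0,1)$. Along subsequences with constant $B$, this follows from the characteristic functions. Along subsequences with $B\to\infty$, it follows from Lyapunov's theorem.

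The conditional mean is a function of $\mathcal D$, so the two normal limits are independent. They enter $T_{\rm GM}$ with weights $v_1/v$ and $v_2/v$, whose squares add up to one. ∎

#### B.6.2 Technical lemma for Theorem 4.2

**Lemma B.5.** *Suppose Conditions 1, 3 and 4 hold and $H_0$ is true.*

*(i) In operator norm, $\|\bar{\boldsymbol\Pi}-k\boldsymbol\Sigma/\operatorname{tr}\boldsymbol\Sigma\|=o(k/p)$.*

*(ii) Let $f$ be a square-integrable function of a standard normal $N\times k$ matrix, unchanged by orthogonal transformations of the columns. Suppose that its Hermite expansion has only terms of degree at least $j$, where $j\in\{2,4\}$. Then*
$$\mathbb E\big|\mathbb E\{f(\mathbf X_0\mathbf Q_b)\mid\mathcal D\}\big|^2\le C(n/p)^{j/2}\,\mathbb E|f|^2,$$
*where $C$ does not depend on $f$ or $n$.*

*Proof.* Fix $\varepsilon\in(0,1)$. Apply Bernstein's inequality on a $1/4$-net of the unit sphere of $\mathbb R^k$ with at most $9^k$ points. Since $k=o(p)$, the event
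$$\|\mathbf P_b\boldsymbol\Sigma\mathbf P_b^\top/\operatorname{tr}\boldsymbol\Sigma-\mathbf I\|\le\varepsilon\tag{B.5}$$
fails with probability $O(e^{-cp})$ for some $c>0$.

On this event, $\mathbf Q_b\mathbf Q_b^\top$ lies between the matrices $(1\pm\varepsilon)^{-1}\boldsymbol\Sigma^{1/2}\mathbf P_b^\top\mathbf P_b\boldsymbol\Sigma^{1/2}/\operatorname{tr}\boldsymbol\Sigma$. By the Cauchy–Schwarz inequality, the complement contributes an exponentially small amount to each expectation. As $\mathbb E\,\mathbf P_b^\top\mathbf P_b=k\mathbf I$ and $\varepsilon$ is arbitrary, (i) follows.

Given $\mathbf Q_2$, the $k\times k$ matrix $\mathbf P_1\boldsymbol\Sigma^{1/2}\mathbf Q_2$ has independent centered normal rows with covariance at most $c_2\mathbf I$. The fourth moment of its norm is $O(k^2)$. Together with (B.5) and $\|\mathbf Q_1^\top\mathbf Q_2\|\le1$, this gives
$$\mathbb E\|\mathbf Q_1^\top\mathbf Q_2\|^4=O(k^2/p^2).\tag{B.6}$$

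By conditional independence, the left side in (ii) equals $\mathbb E\{f(\mathbf X_0\mathbf Q_1)\overline{f(\mathbf X_0\mathbf Q_2)}\}$. Condition on $\mathbf Q_1$ and $\mathbf Q_2$, and rotate their columns so that $\mathbf Q_1^\top\mathbf Q_2=\operatorname{diag}(\rho_1,\ldots,\rho_k)$ with $0\le\rho_l\le1$. Corresponding entries of $\mathbf X_0\mathbf Q_1$ and $\mathbf X_0\mathbf Q_2$ then form independent pairs, with correlation $\rho_l$ in column $l$.

By Mehler's formula, distinct Hermite terms are uncorrelated, and a term of degree $j_l$ in column $l$ has correlation $\prod_l\rho_l^{j_l}$. The conditional expectation is therefore at most $\|\mathbf Q_1^\top\mathbf Q_2\|^j\,\mathbb E|f|^2$. Now (ii) follows from (B.6). ∎
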